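# Optimal estimation of the noise level in Gaussian mixtures with arbitrary tail noise under separation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a univariate Gaussian mixture with any number of components, contaminated by noise of arbitrary shape. The noise lies beyond a threshold, and every mean lies at least $\gamma$ standard deviations short of it. The standard deviations belong to a known interval whose endpoints have ratio $R$. For a known threshold and fixed $\gamma$ and $R$, we prove that the minimax rate for the noise level is $n^{-\rho_R/2+o(1)}$, where $\rho_R=\frac2\pi\arctan\sqrt{\cos\omega}$ and $\omega\in[0,\pi/2)$ solves $\tan\omega-\omega=\pi(R^2-1)$. The same rate governs the detection of noise and the uniform estimation of the clean density. For $R=1$ it is $n^{-1/4}\exp(-\frac\gamma2\sqrt{\log n})$, up to logarithmic factors. A minimum distance estimator attains these rates. The estimation rates persist with an unknown threshold, provided that the noise sets in there at a polynomial speed. For $R=1$ we also determine the unavoidable bias when some noise crosses the threshold. Its exponent is the distribution function of the semicircle law, evaluated at the rescaled separation.

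**Keywords** Mixture models · Noise component · Separation constraints · Robustness · Minimax rates · Analytic continuation

## 1 Introduction

We ask how accurately the noise in one tail of a sample can be told apart from the tails of its Gaussian clusters.

A point far to the right of the data may be an outlier, or a regular member of the right-most cluster. Banfield and Raftery (1993) represented outliers by a uniform mixture component, and Coretto and Hennig (2011) developed maximum likelihood (ML) theory for such models. The fitted uniform component can, however, absorb the Gaussian tails (Coretto and Hennig 2010). For this reason Coretto (2022) studied ML estimation under a separation constraint, which keeps the noise at least $\gamma$ standard deviations away from each mean. That work proves consistency, including for the noise level, when the number $G$ of Gaussian components is known and the noise is exactly uniform.

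In applications neither assumption is meant literally. The uniform distribution stands for data without structure, and $G$ is increased until the mixture fits. With both assumptions removed, it is not clear that much can be learned about the noise level. The noise can imitate any Gaussian tail, so the clean density has to be extrapolated into a region where the data carry no information on it.

We show that separation and known bounds on the scales suffice for a polynomial rate, and we find its exact exponent. For fixed $\gamma$ the exponent depends only on the ratio $R$ of the scale bounds (Theorem 1). It equals $1/4$ for equal variances and decreases like $1/R$. The threshold may be unknown if the noise has enough mass just beyond it (Theorem 2). For equal variances we also give the whole trade-off between separation and bias (Theorem 3).

Other approaches to unstructured contamination restrict the clean part more strongly. Patra and Sen (2016) take it as known. Efron (2004) fits one Gaussian on a region assumed to be nearly free of contamination. Cai and Jin (2010), and Carpentier et al. (2021) for one-sided contamination, consider one Gaussian without such a region and obtain logarithmic rates at a fixed contamination level. Aragam and Tai (2022) separate two nonparametric Gaussian mixtures whose means lie in disjoint intervals, and show that polynomial sample sizes do not suffice. Daskalakis et al. (2021) extrapolate truncated smooth densities on bounded domains. To our knowledge, no rate was available for the problem treated here.

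Our method has several precedents. The reduction to a modulus of continuity is due to Donoho and Liu (1991). Polyanskiy and Wu (2021) evaluated such moduli by complex analysis for problems on unseen species, and Trefethen (2020) discusses power laws in analytic continuation. The main step here is the closed-form solution of a free boundary problem. It was found by the hodograph method used for seepage problems (Polubarinova-Kochina 1962), and is verified directly below.

Section 2 introduces the model, and Sect. 3 gives the estimators and the main results. Section 4 states the extrapolation inequality behind them, and Sect. 5 concludes. Proofs are in the Appendix.

## 2 Gaussian mixtures with arbitrary tail noise

Let $\phi(x;\mu,\sigma)$ be the normal density with mean $\mu$ and standard deviation $\sigma$. For a finite signed measure $\Delta$ on the pairs $(\mu,\sigma)$, let $m(\Delta)$ be its signed total mass and $\|\Delta\|$ its total variation norm. Put

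$$f_\Delta(x)=\int\phi(x;\mu,\sigma)\,d\Delta,\qquad F_\Delta(x)=\int_{-\infty}^x f_\Delta,\qquad d(\Delta)=\|f_\Delta\|_\infty+\|F_\Delta\|_\infty ,$$

with suprema over $\mathbb R$. Note that $|m(\Delta)|\le d(\Delta)$.

We observe an iid sample of size $n$ from

$$P(dx)=f_M(x)\,dx+N(dx).\tag{1}$$

Here $M$ and $N$ are nonnegative measures, and $\pi_0=N(\mathbb R)=1-m(M)$ is the *noise level*. We impose right separation, a scale constraint and a noise proportion constraint:

$$\mu+\gamma\sigma\le\beta\quad M\text{-a.e.},\qquad N((-\infty,\beta))\le\varepsilon,\tag{RS}$$

$$1\le\sigma\le R\quad M\text{-a.e.},\tag{SC}$$

$$\pi_0\le\pi_{\max}.\tag{NPR}$$

The known lower scale bound has been taken as the unit of measurement. The constants $R\ge1$ and $\pi_{\max}\in(0,1)$ are fixed, and $\gamma\in\mathbb R$ is known. We write $\mathcal P(\beta,\gamma,\varepsilon)$ for the class of such pairs $(M,N)$.

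Strict separation is the case $\varepsilon=0$. The model of Coretto (2022) has $\varepsilon=0$, a measure $M$ with $G$ atoms, and a uniform $N$ with left endpoint $\beta$.

For $\varepsilon=0$ the distribution $P$ determines $f_M$ on $(-\infty,\beta)$. By analyticity it determines $f_M$ everywhere, and hence $\pi_0$. This argument gives no rate. The fraction of observations beyond $\beta$ is not even consistent for $\pi_0$, because it counts the Gaussian tails as noise.

## 3 Estimation

Let $F_n$ be the empirical distribution function. Let $\mathcal M_\beta$ be the set of nonnegative measures of mass at most one on $\{\mu+\gamma\sigma\le\beta,\ 1\le\sigma\le R\}$, and define

$$D_n(M;\beta)=\sup_{x<\beta}|F_M(x)-F_n(x)|.$$

For known $\beta$, take any $\hat M\in\mathcal M_\beta$ with

$$D_n(\hat M;\beta)\le\inf_{M\in\mathcal M_\beta}D_n(M;\beta)+n^{-1/2},\tag{2}$$

and set $\hat\pi_0=1-m(\hat M)$. This is a version of the minimum distance estimator of Deely and Kruse (1968) that uses only the clean half-line. It requires neither $G$ nor $\varepsilon$. On a sufficiently fine finite grid of pairs $(\mu,\sigma)$, it is computed by linear programming. Our error bounds hold sample by sample, so expectations may be read as outer expectations if the choice is not measurable.

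Let $\omega\in[0,\pi/2)$ and $\rho_R$ be given by

$$\tan\omega-\omega=\pi(R^2-1),\qquad \rho_R=\frac2\pi\arctan\sqrt{\cos\omega}.\tag{3}$$

For $\delta\in(0,1)$, $L=\log(1/\delta)$ and a constant $C$, define

$$r_\pm(\delta)=\begin{cases}\delta^{1/2}\,e^{-\gamma\sqrt{L/2}}\,L^{\pm C}&\text{if }R=1,\\[2pt] \delta^{\rho_R}\,e^{\pm C|\gamma|\sqrt L}\,L^{\pm C}&\text{if }R>1.\end{cases}$$

In both cases $r_\pm(\delta)=\delta^{\rho_R+o(1)}$ as $\delta\to0$.

**Theorem 1** *Fix $R$, $\gamma$ and $\pi_{\max}$, and let $\beta$ be known. There are $C,\delta_0>0$ such that the following hold whenever $\delta=\varepsilon+n^{-1/2}\le\delta_0$.*

1. *For every $(M,N)\in\mathcal P(\beta,\gamma,\varepsilon)$,*
$$\mathbb E|\hat\pi_0-\pi_0|\le\mathbb E\,d(\hat M-M)\le r_+(\delta).$$
2. *The class contains a noise-free pair $(M_0,0)$ and a pair $(M_1,N_1)$ with*
$$N_1(\mathbb R)\ge r_-(\delta),\qquad\|f_{M_0}-f_{M_1}\|_\infty\ge r_-(\delta),$$
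*for which the laws of the sample are within total variation distance $C/L\le1/2$. Hence every estimator of $\pi_0$, and every estimator of $f_M$ in the supremum norm, has maximal expected error at least $r_-(\delta)/4$.*

Under strict separation the minimax rate is therefore $n^{-\rho_R/2+o(1)}$. Some values of the exponent are:

| $R$ | 1 | 1.5 | 2 | 3 | $R\to\infty$ |
|---|---|---|---|---|---|
| $\rho_R/2$ | 0.250 | 0.129 | 0.093 | 0.061 | $\sim\pi^{-3/2}/R$ |

The theorem also settles when noise can be detected. By Markov's inequality, rejecting when $\hat\pi_0>Lr_+(\delta)$ distinguishes $\pi_0=0$ from $\pi_0\ge2Lr_+(\delta)$ with error probabilities at most $1/L$. Against $\pi_0\ge r_-(\delta)$, no test is asymptotically better than guessing.

**Remark 1** The measures $M_0$ and $M_1$ can be replaced by finitely supported measures of the same masses, with arbitrarily small changes to their densities in $L^1$ and $L^\infty$. The lower bounds thus hold over finite mixtures with unrestricted $G$.

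**Remark 2** Bounds on scale ratios are usually introduced to keep the likelihood bounded (Hathaway 1985). Here they determine how much information the data carry. Since $\rho_R\to0$, no polynomial rate is possible if (SC) is replaced by the constraint $\sigma\ge\exp(-n^d)$ of Tanaka and Takemura (2006).

We next let $\beta$ be unknown. Some condition on the noise is then needed, since a distant Gaussian component, truncated far in its left tail, is also admissible noise. For fixed $a\ge1$ and $0<c_0\le1/2$ we assume

$$N([\beta,\beta+h])\ge c_0\,\pi_0\,h^a\qquad(0<h\le1).\tag{4}$$

Uniform noise on an interval of length at most $1/c_0$ starting at $\beta$ satisfies (4).

Put $\delta_n=2\sqrt{\log n/n}$ and $h_n=(\log\delta_n)^{-2}$. Call $(\beta',M')$ *feasible* if $\beta'\in(-\infty,\infty]$, $M'\in\mathcal M_{\beta'}$ and $D_n(M';\beta')\le\delta_n/2$. The zero measure is feasible for $\beta'$ below the data. If a pair with $\beta'=\infty$ is feasible, let $(\tilde\beta,\tilde M)$ be such a pair. Otherwise no feasible threshold exceeds the largest observation, and we take a feasible pair with $\tilde\beta$ within $h_n$ of their supremum. This estimator does not use $a$ or $c_0$.

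**Theorem 2** *Fix $R,\gamma,\pi_{\max},a,c_0$. Consider all $\beta\in\mathbb R$ and all pairs in $\mathcal P(\beta,\gamma,0)$ that satisfy (4). For a suitable $C$ and all large $n$, we have $\mathbb E\,d(\tilde M-M)\le r_+(n^{-1/2})$ uniformly over this class. Every estimator of $\pi_0$, or of $f_M$ in the supremum norm, has maximal expected error at least $r_-(n^{-1/2})$ over the class.*

Finally, we quantify what is gained by increasing $\gamma$. Let $\mathcal B(\gamma,\varepsilon)$ be the supremum of $|\pi_0-\pi_0'|$ over two members of $\mathcal P(\beta,\gamma,\varepsilon)$ that generate the same $P$. It is twice the smallest possible maximal bias for the noise level. Let $S$ be the distribution function of the semicircle density $\frac2\pi\sqrt{1-v^2}$ on $[-1,1]$.

**Theorem 3** *Let $R=1$. There are $C,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and all $\gamma\in\mathbb R$, with $L=\log(1/\varepsilon)$,*

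$$L^{-C}\varepsilon^{S(\kappa)}\le\mathcal B(\gamma,\varepsilon)\le L^{C}\varepsilon^{S(\kappa)},\qquad\kappa=\frac{\pi\gamma}{2\sqrt{2L}}.$$

The exponent reaches one exactly at $\gamma=\frac2\pi\sqrt{2L}$. At this separation a Gaussian component may still put mass $\varepsilon^{4/\pi^2+o(1)}$ beyond the threshold, which is far more than $\varepsilon$. In the other direction, the exponent stays positive until the means are allowed to lie $\frac2\pi\sqrt{2L}$ standard deviations inside the noise region.

## 4 The extrapolation problem

Set $\beta=0$, and let $\Theta_b=\{(\mu,\sigma):\mu\le-b,\ 1\le\sigma\le R\}$. We ask how large a signed mixture over $\Theta_b$ can be if it is at most $\delta$ on the negative half-line.

Let $L\ge3$, $\delta=e^{-L}$ and $\ell=\sqrt{2L}$. The answer is parametrized by an angle $t_0\in(0,\pi/2)$. Define

$$T(t)=\frac2\pi\left(t+\frac{\tan t}{\tan^2t-\tan^2t_0}\right).$$

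On $(t_0,\pi/2)$ the fraction has derivative less than $-1$, so $T$ decreases from $+\infty$ to $1$. Let $t_1\in(t_0,\pi/2]$ solve $T(t_1)=R^2$, and put

$$b=\frac{2\ell\cos2t_0}{\pi\sqrt{\sin t_1}},\qquad\chi_0=\arcsin\frac{\sin t_0}{\sin t_1},\qquad\rho=1-\frac{2\chi_0-\cos2t_0\sin2\chi_0}{\pi}.\tag{5}$$

Two cases give the exponents of Sect. 3.

- If $t_0=\pi/4$, then $b=0$. With $\omega=\pi-2t_1$ we have $T(t_1)=1+(\tan\omega-\omega)/\pi$ and $\cot^2\chi_0=\cos\omega$. Hence $\rho=\rho_R$.
- If $R=1$, then $t_1=\pi/2$ and $\chi_0=t_0$. Hence $\rho=S(\cos2t_0)=S(\pi b/(2\ell))$.

In the next three statements, $C$ depends only on $R$.

**Proposition 1** *Let $b$ and $\rho$ be as in (5).*

1. *If $\Delta$ is carried by $\Theta_b$, $\|\Delta\|\le2$, and $|F_\Delta|\le K\delta$ on $(-\infty,0]$ for some $K\ge1$, then $d(\Delta)\le KL^C\delta^\rho$.*
2. *There is a $\Delta$ carried by $\Theta_b$ with $\|\Delta\|\le1/L$ and $f_\Delta\ge0$ on $\mathbb R$, such that*
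$$f_\Delta(x)\le\frac{\delta}{L(1+|x+b|)^6}\quad(x\le0),\qquad\min\{m(\Delta),\|f_\Delta\|_\infty\}\ge L^{-C}\delta^\rho.$$

The proof takes place in the plane of $z=x+iy$. Define

$$Q(z)=\max_{(\mu,\sigma)\in\Theta_b}\frac{y^2-(x-\mu)^2}{2\sigma^2},\qquad Q_v(z)=-\frac{\operatorname{Re}(z+b)^2}{2v}.$$

Then $Q=y^2/2$ for $x\le-b$, and $Q=\max\{Q_1,Q_{R^2}\}$ for $x\ge-b$. Also $|\nabla Q|\le|z+b|$ almost everywhere. Every $f_\Delta$ in part 1 is entire and satisfies $|f_\Delta|\le e^Q$. The next statement provides the extremal bound for $\log|f_\Delta|$.

**Proposition 2** *There are a closed set $E$ and a continuous subharmonic function $u$ on $\mathbb C$, with $u(\bar z)=u(z)$, such that:*

1. *$u=-L$ on $(-\infty,0]$, $u=Q$ on $E$, and $u$ is harmonic elsewhere;*
2. *$Q-u$ is nonnegative and bounded;*
3. *$\max_{\mathbb R}u=-\rho L$, and in particular $0\le\rho\le1$;*
4. *$u=y^2/2$ on a disc of radius $5$ whose centre has modulus at most $C\ell$.*

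Sharpness also requires a converse to the growth bound.

**Proposition 3** *Let $f$ be entire and real on $\mathbb R$, with $|f(z)|\le(1+|z+b|)^{-6}e^{Q(z)}$. Then $f=f_\Delta$ for a signed measure $\Delta$ on $\Theta_b$ with $\|\Delta\|\le C$.*

## 5 Conclusions and final remarks

With known scale bounds, the separation constraint makes the noise level estimable at a polynomial rate, whatever the number of clusters and the shape of the noise. The conclusions of Theorem 1 on the noise level extend to any dimension when the noise region is a known half-space and the projected components satisfy the constraints. The upper bound follows by projection, and the lower bound by appending independent normal coordinates.

Some questions remain. For $R>1$ and $\gamma\ne0$, our bounds agree in the exponent but differ by a factor $e^{O(\sqrt L)}$. Theorem 3 concerns bias, and does not give the sampling rate for $\varepsilon=0$ with $\gamma$ growing in $n$. We have also not shown that an ML estimator attains the optimal rate.

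## Appendix: Proofs of statements

Constants may change from line to line, and since $L\ge3$ they can be absorbed in $L^C$. We use the Phragmén–Lindelöf principle and the removability of isolated points for continuous subharmonic functions (Ransford 1995). Since $R^2=T(t_1)\ge\frac2\pi(t_1+\cot t_1)\ge2/(\pi\sin t_1)$, we have

$$(\sin t_1)^{-1/2}\le R\sqrt{\pi/2},\qquad|b|\le R\ell.\tag{6}$$

**Lemma 1** *Let $H=(-\infty,x_1]$. Let $v$ be subharmonic on $\mathbb C$, with $v\le v_0$ on $H$ and $v\le v_0+\lambda$ on $\{|y|\le1\}$, where $\lambda\ge0$. Then $v(z)\le v_0+2\lambda\sqrt{\operatorname{dist}(z,H)}$ when this distance is at most one.*

*In particular, suppose $\Delta$ is carried by $\{\sigma\ge1\}$, $\|\Delta\|\le2$, and $|F_\Delta|\le K\delta$ on $H$ with $K\ge1$. Then $|F_\Delta|\le CK\delta$ within distance $2L^{-2}$ of $H$, and $|f_\Delta|\le CKL^2\delta$ on $H$.*

*Proof.* Let $x_2$ be the point of $H$ nearest to $z$. The map $\zeta=\sqrt{z-x_2}$ sends the unit disc about $x_2$, slit along $[x_2-1,x_2]$, to a half-disc. There the circular arc has harmonic measure $\frac4\pi\operatorname{Re}\arctan\zeta\le2|\zeta|$. This gives the first claim. For the second, note that $F_\Delta$ is entire and $|F_\Delta|\le4$ on the strip. Apply the first claim to $\log|F_\Delta/K|$, and then Cauchy's estimate. ∎

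### Proof of Proposition 2

We construct $u$ through a conformal map (Steps 1–3), compare it with $Q$ (Steps 4–5), and compute its maximum (Step 6).

*Step 1: explicit functions.* Put

$$k=\cot^2t_1,\qquad A=\frac{\ell\sin^2t_0}{\sqrt{\sin t_1}},\qquad B=\frac{\ell\cos^2t_0}{\sqrt{\sin t_1}}.$$

Then $b=\frac2\pi(B-A)$ and $(A+B)^2=2L/\sin t_1$. On the half-strip $\Sigma=\{0<\operatorname{Re}t<\pi/2,\ \operatorname{Im}t>0\}$, both $\tan t$ and $\sin t$ lie in the open first quadrant. Using principal branches, define

$$q=(1-k\tan^2t)^{-1/4},\qquad W=(A\cot t-B\tan t)q,\qquad\chi=\arcsin\frac{\sin t}{\sin t_1},$$

$$z=-b-TW=-b+\tfrac2\pi(Bq-tW),$$

$$\Psi=\tfrac12(z+b)W-\tfrac12Ab\,q^{-2}\cot t+L\left(\tfrac2\pi\chi-1\right).$$

Differentiation gives

$$W^2T'=-\frac{2q^2}\pi\left[(A+B)^2+\frac{A(B-A)}{\sin^2t}\right],\qquad(q^{-2}\cot t)'=-\frac{q^2}{\sin^2t},\qquad\chi'=\frac{q^2}{\sin t_1}.$$

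Together with $(z+b)W'-Wz'=W^2T'$, these identities yield

$$\Psi'=Wz'.\tag{7}$$

The functions $z$ and $\Psi$ extend analytically across each finite boundary point other than $t_1$ and $\pi/2$. As $t\to0$ we have $z=O(t^2)$ and $W-Aq^{-2}\cot t=O(t)$. Hence $z(0)=0$ and $\Psi(0)=-L$. The boundary has four sides, where $s>0$.

(I) For $t=is$, we have $q>0$ and $W=-i(A\coth s+B\tanh s)q$, and $z$ is real. Both $\cot t$ and $\chi$ are imaginary, so $\operatorname{Re}\Psi=-L$.

(II) For $0<t<t_1$, both $z$ and $W$ are real. The sign of $W$ changes from positive to negative at $t_0$.

(III) For $t_1<t<\pi/2$, a side that is absent if $R=1$, we have $\arg q=\pi/4$. Thus $W=-|W|e^{i\pi/4}$ and $z+b=T|W|e^{i\pi/4}$. The first two terms of $\Psi$ are imaginary and $\operatorname{Re}\chi=\pi/2$. So $\operatorname{Re}\Psi=0=Q(z)$.

(IV) For $t=\pi/2+is$, we have $q=(1+k\coth^2s)^{-1/4}$ and

$$y=(A\tanh s+B\coth s)q,\qquad W=-iy,\qquad x+b=-\tfrac2\pi q\,[As\tanh s+B(s\coth s-1)].$$

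Here $x$ has negative derivative in $s$ and runs from $-b$ to $-\infty$. The image is the graph of a positive smooth function $Y$ on $(-\infty,-b)$, with $Y(x)\to\infty$ as $x\uparrow-b$. Since $\cot t$ is imaginary and $\operatorname{Re}\chi=\pi/2$, we get $\operatorname{Re}\Psi=y^2/2=Q(z)$.

*Step 2: $z$ is conformal.* The function $z$ tends to infinity at $t_1$, $\pi/2$ and $i\infty$. Its growth is $O(|t-t_1|^{-1/4})$ at $t_1<\pi/2$, $O(|t-\pi/2|^{-1})$ at the right-angled corner $\pi/2$, and $O(|t|)$ at $i\infty$. On all four sides $\operatorname{Im}z\ge0$, so Phragmén–Lindelöf gives $\operatorname{Im}z>0$ in $\Sigma$. By Hopf's lemma, $z'\ne0$ on sides I and II, and $z$ increases along them in the positive orientation. They are therefore mapped onto $(-\infty,0)$ and $(0,\infty)$.

Let $E^+$ be the union of the epigraph $\{x<-b,\ y\ge Y(x)\}$ and the image of side III. The latter is a slit $\{-b+re^{i\pi/4}:r\ge r_0\}$ with $r_0>0$. Let $\Omega^+$ be the open upper half-plane minus $E^+$.

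Apply the argument principle to $1/(z+i)$, which is continuous on $\overline\Sigma\cup\{i\infty\}$. The boundary values of $z$ run along the real line, then into and back out of the slit, and then clockwise around the epigraph. So each point of $\Omega^+$ is attained once, and no interior point of the epigraph is attained.

If an interior point of $\Sigma$ shared its image with another point of $\overline\Sigma$, the open mapping theorem would give an open set of values attained twice. This is impossible, because the boundary image is nowhere dense. Hence $z$ maps $\Sigma$ conformally onto $\Omega^+$.

*Step 3: the function $u$.* Set $u(z(t))=\operatorname{Re}\Psi(t)$ on $\Omega^+$ and on the real axis, set $u=Q$ on $E^+$, and put $u(\bar z)=u(z)$. Let $E$ be the union of $E^+$ and its reflection. By Step 1, $u$ is continuous, and by (7),

$$u_x-iu_y=W\quad\text{in }\Omega^+.$$

On $(0,\infty)$ we have $u_y=0$, so $u$ is harmonic there by reflection. This proves part 1.

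We now check subharmonicity. Inside the epigraph the Laplacian of $u$ is one, and across the graph the gradients match by (IV). Across $(-\infty,0)$ the normal derivative jumps upward, because $u_y>0$ on the upper side by (I).

For the slit, let $r>r_0$ be a regular value of $|z+b|$ on side III, and let $t'<t''$ be its first and last preimages. The point $z$ moves inward at $t'$ and outward at $t''$. By orientation, $t'$ corresponds to the lower bank and $t''$ to the upper bank. The derivative of $u$ in the normal direction $e^{3\pi i/4}$ is $\operatorname{Re}(We^{3\pi i/4})=r/T$. Since $T(t')>T(t'')$, it jumps upward.

The origin and the critical values on the slits form a discrete set, which is removable. Thus $u$ is subharmonic on $\mathbb C$.

*Step 4: behaviour at infinity.* A sequence tending to infinity in $\Omega^+$ has preimages accumulating only at $t_1$, $\pi/2$ or $i\infty$. We have

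$$u-Q_v=\operatorname{Re}\left[\frac{T(T-v)}{2v}W^2-\tfrac12Ab\,q^{-2}\cot t+L\left(\tfrac2\pi\chi-1\right)\right].\tag{8}$$

At $t_1$ and $\pi/2$ the last two terms have real parts tending to zero, since $(q^{-2}\cot t)^2=\cot^2t-k$ and $\operatorname{Re}\chi\to\pi/2$.

Let $t\to t_1<\pi/2$. Then $T-R^2=O(|t-t_1|)$ and $W^2=O(|t-t_1|^{-1/2})$, so $u-Q_{R^2}\to0$. Moreover $z+b=cq+o(1/|z|)$ with $c>0$ and $0\le\arg q\le\pi/4$. In that sector $Q=Q_{R^2}$, so the gradient bound for $Q$ gives $u-Q\to0$.

Let $t\to\pi/2$. Then $T-1=O(|t-\pi/2|^3)$ and $W^2=O(|t-\pi/2|^{-2})$, so $u-Q_1\to0$. There are two cases.

- If $R>1$, then $z+b=ce^{i\pi/4}\sqrt{\tan t}+o(1/|z|)$ with $c>0$. The main term has argument in $[\pi/4,\pi/2]$, where $Q=Q_1$.
- If $R=1$, then $z+b=B\tan t+o(1)$, so $Q-Q_1=\frac12\min(x+b,0)^2\to0$.

In both cases $u-Q\to0$.

Finally let $\operatorname{Im}t\to\infty$, and write $\xi=\frac2\pi\operatorname{Re}t\in[0,1]$. Up to exponentially small errors, $W=-i\ell$, $\operatorname{Re}T=\xi$, $\operatorname{Re}\chi=\operatorname{Re}t$, and $q^{-2}\cot t$ is imaginary. Hence $x\to-\infty$, $y=\ell\xi+o(1)$ and $u=2L\xi-L+o(1)$. It follows that $u-Q=-\frac12(y-\ell)^2+o(1)$.

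Altogether, $u-Q$ is bounded and its limit superior at infinity is at most zero.

*Step 5: $u\le Q$.* We first show that

$$T(\Sigma)\cap\{\operatorname{Re}w\ge1,\ \operatorname{Im}w\ge0\}=\emptyset.\tag{9}$$

Cut $\Sigma$ at a large height and remove a small half-disc about the pole $t_0$. On the boundary of the resulting domain:

- $T$ is imaginary on the left side, real on the bottom, and has real part one on the right side;
- $\operatorname{Im}T\le0$ on the small semicircle, because the residue at $t_0$ is positive;
- $\operatorname{Re}T\le1$ on the top, because $T'\to2/\pi$ at $i\infty$.

The boundary image thus avoids the open quadrant $\{\operatorname{Re}w>1,\ \operatorname{Im}w>0\}$. This quadrant is connected and unbounded, so the winding number about each of its points is zero. The argument principle and the open mapping theorem give (9).

Suppose $u-Q$ is positive somewhere. By Step 4 it attains a positive maximum, which we may take in the closed upper half-plane. The maximizer is not in $E$. It is not in $(-\infty,0]$ either, where $Q\ge-L$ by (6). So it equals $z(t)$ for some $t\in\Sigma\cup(0,t_1)$.

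If $x\le-b$, then $Q$ is differentiable at this point, and $W=-iy$. For $y>0$ this gives $T=1+i|x+b|/y$, contrary to (9). For $y=0$ it gives $t=t_0$, where $z+b=\frac2\pi Bq>0$, again a contradiction.

If $x>-b$, then $\nabla u$ is a convex combination of the gradients of those among $Q_1,Q_{R^2}$ that equal $Q$ at the point. So $W=-(z+b)/v$ for some $v\in[1,R^2]$, with $v=R^2$ if $y=0$. That is, $T(t)=v$. For $t\in\Sigma$ this contradicts (9). For real $t$ it is impossible, since $T<1$ on $(0,t_0)$, $T$ has a pole at $t_0$, and $T>R^2$ on $(t_0,t_1)$. This proves part 2.

*Step 6: the maximum.* By (II), the maximum of $u$ on $\mathbb R$ is attained at $x_0=z(t_0)$. There $W=0$ and $q^{-2}\cot t_0=\cos\chi_0/\sin t_0$, so

$$u(x_0)=-\frac{2L}\pi\cos2t_0\sin\chi_0\cos\chi_0+L\left(\frac2\pi\chi_0-1\right)=-\rho L.$$

Since $-L\le u(x_0)\le Q(x_0)\le0$, part 3 follows. The same inequalities and (6) give $0<x_0\le2R\ell$.

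By (IV), the epigraph contains $\{x+b\le-2(A+B),\ y\ge2(A+B)\}$. By (6), $A+B\le2R\ell$. This proves part 4. ∎

### Proof of Proposition 3

By translation, take $b=0$. Write $p=z^2/2$.

*Step 1: removing a scale mixture.* On $\operatorname{Re}p\ge0$, the function $g(p)=f(\sqrt{2p})$ satisfies $|g(p)e^{p/R^2}|\le(1+|p|)^{-3}$. By the Paley–Wiener theorem,

$$g(p)=\int_{R^{-2}}^\infty w(v)e^{-vp}\,dv\quad(\operatorname{Re}p>0),\qquad w(v)=\frac1{2\pi}\int g(i\xi)e^{iv\xi}\,d\xi,$$

with $|w|\le1$ and $|w'|\le1$. Put

$$f_1(z)=\int_{R^{-2}}^1w(v)e^{-vz^2/2}\,dv.$$

This is a signed mixture with $\mu=0$, $\sigma\in[1,R]$ and norm at most $C$. Integration by parts gives

$$|f_1(z)|\le C(1+|z|)^{-2}\max_{R^{-2}\le v\le1}e^{v(y^2-x^2)/2}.\tag{10}$$

*Step 2: bounding the remainder.* Let $J=(f-f_1)e^{z^2/2}$, an entire function of order at most two. By (10) and the hypothesis, $|(1+z)^2J(z)|\le C$ for $0\le x\le|y|$. The same bound holds on the positive axis, where $|J|=|\int_1^\infty w(v)e^{-(v-1)p}dv|\le1/p$ and $J$ is bounded by $C$ near zero. Phragmén–Lindelöf in the two remaining sectors, each of opening $\pi/4$, gives

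$$|J(z)|\le C(1+|z|)^{-2}\qquad(x\ge0).$$

For $x\le0$, (10) and the hypothesis give $|J(z)|\le e^{x^2/2}j(z)$, where

$$j(z)=(1+|z|)^{-6}+C(1+|z|)^{-2}e^{-x^2/(2R^2)}.$$

The function $j$ is integrable over the plane.

*Step 3: the remainder is a location mixture.* Define

$$c(\mu)=\frac1{2\pi}\int J(x+iy)e^{-\mu(x+iy)}\,dy.$$

By Cauchy's theorem this does not depend on $x$. For $\mu>0$, letting $x\to\infty$ shows that $c(\mu)=0$. For $\mu\le0$, taking $x=\mu$ gives $e^{\mu^2/2}|c(\mu)|\le\int j(\mu+iy)\,dy$. Hence $\int e^{\mu^2/2}|c(\mu)|\,d\mu\le C$. Fourier inversion gives $J(z)=\int c(\mu)e^{\mu z}d\mu$, that is,

$$f(z)-f_1(z)=\int_{-\infty}^0e^{\mu^2/2}c(\mu)\,e^{-(z-\mu)^2/2}\,d\mu.$$

Add the two mixing measures and take the real part. ∎

### Proof of Proposition 1

*Part 1.* By Lemma 1, $|f_\Delta|\le CKL^2\delta$ on $(-\infty,0]$. Consider $\log|f_\Delta|-u-\log(CKL^2)$ off $E\cup(-\infty,0]$. By Proposition 2 and $|f_\Delta|\le e^Q$, this function is subharmonic, bounded above, and at most zero at all finite boundary points. The extended maximum principle gives $|f_\Delta|\le CKL^2e^u$.

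On $\mathbb R$ we have $u\le\min(-\rho L,Q)$. Thus $\|f_\Delta\|_\infty\le CKL^2\delta^\rho$. Splitting the integral at $x=R\ell-b$ gives $\int_0^\infty e^u\,dx\le C\ell\delta^\rho$. The claim follows from $\|F_\Delta\|_\infty\le K\delta+\int_0^\infty|f_\Delta|$ and $\rho\le1$.

*Part 2.* We use the following case of the $L^2$ extension theorem of Ohsawa (1988). If $\varphi$ is subharmonic on $\mathbb C$ and finite at $x_0$, then there is an entire function $g$ with

$$|g(x_0)|^2=e^{\varphi(x_0)},\qquad\int_{\mathbb C}\frac{|g|^2e^{-\varphi}}{(1+|z-x_0|^2)^2}\,dx\,dy\le C,\tag{11}$$

where $C$ is absolute.

Let $D$ be the disc of Proposition 2, with centre $z_D$. Let $V(z)$ be $1/(2\pi)$ times the area integral of $\log|z-\zeta|$ over $\zeta\in D$. Its Laplacian is the indicator of $D$, so $\varphi=u-V$ is subharmonic. Also $V(z)=\frac{25}2\log(1+|z-z_D|)+O(1)$. Apply (11) at the point $x_0$ of Step 6, and recall that $|x_0|,|b|,|z_D|\le C\ell$.

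Use the mean value inequality for $|g|^2$ on the disc about $z$ of radius $r=L^{-2}(1+|z+b|)^{-1}$. Since $2+4-25/2<-6$, it gives

$$|g(z)|^2\le L^C(1+|z+b|)^{-6}\sup_{|\zeta-z|\le r}e^{u(\zeta)}.$$

The supremum is at most $Ce^{Q(z)}$, because $u\le Q$. For $z\in(-\infty,0]$ it is at most $C\delta$, by Lemma 1 applied to $u$. Moreover $|g(x_0)|^2\ge L^{-C}\delta^\rho$.

Set $f(z)=L^{-C'}g(z)\overline{g(\bar z)}$, which is entire and nonnegative on $\mathbb R$. For large $C'$, Proposition 3 gives $f=f_\Delta$ with $\|\Delta\|\le1/L$, and the stated bound holds on $(-\infty,0]$. Also $\|f\|_\infty\ge f(x_0)\ge L^{-C}\delta^\rho$.

It remains to bound the mass. We have $|f|\le1$ for $|y|\le1$, and $\log(1/\|f\|_\infty)\le CL$. Lemma 1 gives $|f|\le C\|f\|_\infty$ for $|y|\le L^{-2}$, so $|f'|\le CL^2\|f\|_\infty$ on $\mathbb R$. As $f\ge0$, we conclude that $m(\Delta)=\int f\ge\|f\|_\infty/(CL^2)$. ∎

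### Proof of Theorem 1

*Step 1: choice of $t_0$.* Take $\beta=0$. The set of admissible $(\mu,\sigma)$ contains $\Theta_{R|\gamma|}$ and is contained in $\Theta_{-R|\gamma|}$. For $R=1$ it equals $\Theta_\gamma$, and we then use $b=\gamma$ in both directions.

In (5), $b/\ell$ and $\rho$ are smooth functions of $t_0$. The first vanishes at $\pi/4$ with nonzero derivative. So, for large $L$, any fixed $b$ arises from some $t_0=\pi/4+O(|b|/\ell)$, and

$$\delta^\rho=\delta^{\rho_R}e^{O(|b|\sqrt L)}.$$

For $R=1$, the expansion $S(\kappa)=\frac12+\frac2\pi\kappa+O(|\kappa|^3)$ gives the more precise formula $\rho L=L/2+\gamma\sqrt{L/2}+o(1)$.

*Step 2: upper bound.* Let $Z_n$ be the Kolmogorov distance between $F_n$ and the distribution function of $P$. Then $\Pr(\sqrt nZ_n>s)\le2e^{-2s^2}$ (Massart 1990). The true $M$ satisfies $D_n(M;0)\le\varepsilon+Z_n$. By (2), $\Delta=\hat M-M$ therefore satisfies $|F_\Delta|\le K\delta$ on $(-\infty,0]$, with $K=2+2\sqrt nZ_n$. Since $\mathbb EK\le5$, part 1 follows from Proposition 1 and Step 1.

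*Step 3: lower bound.* Take $\Delta=\Delta^+-\Delta^-$ from part 2 of Proposition 1, with $b=R|\gamma|$, or $b=\gamma$ if $R=1$. Let $M_*$ be the probability measure under which $\sigma=1$ and $-b-\mu$ has density $(1+v)^{-2}$ on $v\ge0$. Define

$$M_0=\Delta^++(1-m(\Delta^+))M_*,\qquad M_1=M_0-\Delta.$$

Both measures are nonnegative. We have $m(M_0)=1$ and $1-m(M_1)=m(\Delta)\le1/L\le\pi_{\max}$ for small $\delta_0$. Let $P_0$ have density $f_{M_0}$. Proposition 1 gives the two claimed separations, once we choose an $N_1$ of mass $m(\Delta)$.

If $\varepsilon\ge n^{-1/2}$, let $N_1$ have density $f_\Delta$. Its mass on $(-\infty,0)$ is at most $\delta/2\le\varepsilon$, and the resulting distribution $P_1$ equals $P_0$.

If $\varepsilon<n^{-1/2}$, put $\eta=\int_{-\infty}^0f_\Delta$ and $p_0=P_0([0,\infty))$. Let $N_1$ have density $f_\Delta+\eta f_{M_0}/p_0$ on $[0,\infty)$ and zero elsewhere. Because $b$ is fixed and $M_0\ge M_*/2$, there is $c>0$ with $p_0\ge c$ and $f_{M_0}(x)\ge c(1+|x+b|)^{-2}$ for $x\le0$. The chi-square divergence of $P_1$ from $P_0$ is thus

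$$\int_{-\infty}^0\frac{f_\Delta^2}{f_{M_0}}+\frac{\eta^2}{p_0}\le\frac{C\delta^2}{L^2}\le\frac{4C}{nL^2}.$$

By tensorization, the laws of the sample are within total variation distance $C/L$. Le Cam's two-point inequality gives the risk bounds. ∎

### Proof of Theorem 2

Write $\delta=\delta_n$ and $h=h_n=L^{-2}$. The event $Z_n\le\delta/2$ has probability at least $1-2n^{-2}$, and the loss is bounded, so we work on this event.

The true pair $(\beta,M)$ is feasible, whence $\tilde\beta\ge\beta-h$. For $\Delta=\tilde M-M$,

$$|F_\Delta(x)-N((-\infty,x])|\le\delta\qquad(x<\tilde\beta).\tag{12}$$

So $|F_\Delta|\le\delta$ on $(-\infty,\beta-h]$. By Lemma 1, $|F_\Delta|\le C\delta$ on $(-\infty,\beta+h]$.

If $\tilde\beta\le\beta+h$, both measures belong to $\mathcal M_{\beta+h}$. Apply Proposition 1 at the threshold $\beta+h$, with $b$ chosen as in Step 1 of the previous proof.

If $\tilde\beta>\beta+h$, then (4) and (12) give $c_0\pi_0h^a\le C\delta$, so $\pi_0\le CL^{2a}\delta$. By (12) again, $|F_\Delta|\le CL^{2a}\delta$ on $(-\infty,\tilde\beta)$. For finite $\tilde\beta$, both measures belong to $\mathcal M_{\tilde\beta}$, and Proposition 1 applies at this threshold. For $\tilde\beta=\infty$, Lemma 1 directly gives $d(\Delta)\le L^C\delta$.

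In all cases $d(\Delta)\le r_+(\delta_n)$ for a suitable $C$. Enlarging $C$ gives the bound $r_+(n^{-1/2})$.

For the lower bound, take the pairs of Theorem 1 with $\beta=0$ and $\varepsilon=0$. Mix each with uniform noise on $[0,1]$ of weight $w=\pi_{\max}/2$. For large $n$ both noise levels are at most $2w$, so (NPR) and (4) hold. The separations are multiplied by $1-w$, and the distance between the laws of the sample does not increase. Le Cam's inequality applies as before. ∎

### Proof of Theorem 3

Take $\beta=0$ and $\delta=\varepsilon$. If $|\kappa|<1$, choose $t_0$ with $\cos2t_0=\kappa$. Then $b=\gamma$ and $\rho=S(\kappa)$.

Two representations of the same $P$ satisfy $|F_{M-M'}|\le\varepsilon$ on $(-\infty,0]$. Part 1 of Proposition 1 gives the upper bound. For the lower bound, take $\Delta$ from part 2, and define $M_0$ and $M_1$ as in the proof of Theorem 1. The pairs $(M_0,0)$ and $(M_1,f_\Delta\,dx)$ belong to the class and generate the same $P$. Their noise levels differ by $m(\Delta)\ge L^{-C}\varepsilon^{S(\kappa)}$.

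These constants do not depend on $\kappa$, and $\mathcal B$ is nonincreasing in $\gamma$. Letting $\kappa\uparrow1$ gives the upper bound for $\kappa\ge1$, and letting $\kappa\downarrow-1$ gives the lower bound for $\kappa\le-1$. The two remaining bounds follow from $\varepsilon\le\mathcal B\le1$. The first of these inequalities holds because a fraction $\varepsilon\le\pi_{\max}$ of any noise-free mixture can be relabelled as noise. ∎
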